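# Switching Cannot Be Instant: *A percolation lower bound for combining estimators from low-noise binary labels, with an application to cross-validation*

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ estimators are trained on $n$ observations, and that a procedure with $m$ further observations must predict nearly as well as the best of them. Holding out the $m$ observations gives an oracle inequality with remainder of order $(\ln K)/m$. One may hope that cross-validation, or some other way of reusing the training data, improves this to $(\ln K)/(n+m)$. We show that in general no procedure does. The setting is that of learning a binary function under the uniform design, with label noise of Bhattacharyya coefficient $\beta\le1/4$. For each fixed leading constant $C\ge5$, each $K\le e^n$ that is large compared to $C^2$, and all $m\ge\beta n+n^{2/3}(\ln K)^{1/3}$, the optimal remainder is of order $(\ln K)/m$. The lower bound holds for maximum likelihood estimators in finite affine models. It comes from the long cycles of a nearly critical random graph.

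For noise-free labels we draw two further conclusions. In the same range of $m$, the hold-out remains rate optimal for estimators with stability of order $(\ln K)/m^2$. Moreover, the cumulative risk guarantee of the switch distribution has no counterpart at a given sample size: among polynomially many Bayesian predictors the best may have Kullback-Leibler risk $n^{-a}$, for any prescribed $a$, while every procedure has worst-case risk at least of order $n^{-2/3}$.

## 1 Introduction

Given a list of estimators, the aim of *model selection* and *model averaging* is to predict as well as the one that is best at the current sample size. Van Erven, Grünwald and De Rooij [2012] observed that Bayesian methods are slow to do so, because a model must make up for its past losses before it receives any weight. Their *switch distribution* reduces this delay. For i.i.d. data and polynomially many models, its worst-case cumulative Kullback-Leibler (KL) risk asymptotically matches that of an oracle that may change models at every step, provided the oracle's cumulative risk grows faster than $(\log n)^{2+\alpha}$ for some $\alpha>0$.

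A cumulative guarantee does not say how much delay remains at a particular sample size. The standard answer comes from the *hold-out*: freeze the $K$ estimators after $n$ observations, and use the next $m$ to weigh them. The resulting risk is at most a constant times the best risk at sample size $n$, plus a remainder of order $(\ln K)/m$. This looks wasteful. A procedure can refit the estimators on subsamples, inspect the models behind them, and validate on the training data as well. The classical lower bound of order $(\ln K)/(n+m)$, which concerns fixed functions [Tsybakov, 2003], leaves room for a large improvement.

Our main result, Theorem 2 in Section 4, shows that this room cannot be used. For binary labels with noise coefficient $\beta$, any procedure needs a remainder of order at least

$$\frac{\ln K}{m+\beta n+n^{2/3}(\ln K)^{1/3}}.$$

This holds for any fixed leading constant, as long as $K$ is large enough and at most $e^n$. For $\beta\le1/4$ it matches the hold-out as soon as $m$ dominates the denominator. The design is known, the models consist of step functions, and the estimators maximise the likelihood.

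For noise-free labels, Corollary 4 extends the conclusion to very stable estimators. Corollary 5 and Theorem 6 show that, with polynomially many models, every procedure can be worse than the best estimator by an arbitrary power of $n$. In Theorem 6 this happens infinitely often for a single true function.

Two restrictions should be kept in mind. Our upper and lower bounds do not match when $m$ is much smaller than $n^{2/3}$. And at a fixed noise level, the lower bound exceeds the classical one only by a factor of order at most $1/\beta$.

### 1.1 Main Application: Can Cross-Validation Beat the Hold-Out?

In $V$-fold cross-validation with $n'$ observations, each estimator is trained on $n'(1-1/V)$ observations, and every observation serves for validation once. Nevertheless, the oracle inequalities available for arbitrary estimators have a remainder of order $V(\ln K)/n'$, just as if a single fold had been used [Van der Vaart et al., 2006]. It is natural to suspect that the factor $V$ is an artefact of the proofs.

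It is not. In our setting the factor $V$ is necessary for all $V$ up to order $\min\{1/\beta,(n'/\ln K)^{1/3}\}$, for cross-validation and for every other procedure. Example 1 gives the precise statement.

### 1.2 Main Idea: Long Cycles of Unobserved Bins

Divide the unit interval into $N$ bins, each with a binary label that is observed without noise. Let one model contain the labellings with an even number of ones, and another those with an odd number. After $n\approx N\ln N$ observations there is, with constant probability, exactly one unobserved bin. The correct model determines its label. But both models fit the data, and they differ only where there are no data. No procedure can choose between them until an observation falls into the missing bin.

Here the damage is small, since the bin has probability about $(\ln n)/n$. We would like a much larger unobserved region that still carries only one unknown bit. A given region of probability $\delta$ is unobserved with probability about $e^{-\delta n}$. We therefore need exponentially many candidate regions, all within a model with about $n$ binary parameters.

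The cycles of a graph supply them. Identify $N\approx n$ bins with the edges of a sparse random graph, and allow only labellings in which each vertex meets an even number of ones. A label is then undetermined exactly when its edge lies on a cycle of unobserved edges. Tune the graph so that the unobserved edges have average degree $1-\varepsilon$. The expected number of unobserved cycles of length $\ell$ is then about $(1-\varepsilon)^\ell/(2\ell)$. Summing over $\ell$ gives

$$\text{about }\tfrac12\ln(1/\varepsilon)\text{ cycles, of total length about }1/(2\varepsilon).$$

So a few bits of information decide the labels of many bins. We let the model index carry those bits, in the form of a hash of the labelling. The correct model then predicts almost perfectly. Without the index one errs on a fraction of order $1/(\varepsilon n)$ of the bins, and about $m=\varepsilon n$ further observations are needed to break the cycles. The calculation remains valid down to the critical window $\varepsilon\approx n^{-1/3}$, which explains the exponent $2/3$.

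### 1.3 Overview

Section 2 defines the optimal remainder and recalls what the hold-out achieves. Section 3 introduces the models. The main lower bound, with its consequences for cross-validation and for stable estimators, is in Section 4. Section 5 turns to KL risk and to a fixed true function. Section 6 discusses earlier work and open questions. Proofs are collected in the Appendix.

## 2 Combining Estimators

### 2.1 Preliminaries

Let $f:[0,1)\to\{0,1\}$ be measurable. The observations $(X_i,Y_i)$ are i.i.d., with $X_i$ uniform on $[0,1)$. Given $X_i$, the response $Y_i$ has density $q_{f(X_i)}$, where $q_0$ and $q_1$ are known. We measure the noise by the Bhattacharyya coefficient

$$\beta=\int\sqrt{q_0q_1}.$$

If $\beta=0$, then $f(X_i)$ can be read off from $Y_i$, and we call the labels *noise-free*.

An *estimator* $g$ maps the first $t$ observations to a function $g_t:[0,1)\to\{0,1\}$, possibly at random. Its risk is

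$$e(f,g,t)=P\big(g_t(X)\ne f(X)\big),$$

where $X$ is a fresh uniform point and the probability includes the sample. A *model* is a set of functions $f$. The letters $c$ and $c'$ denote positive universal constants that may change between statements.

### 2.2 Definition

**Definition 1 (Optimal Remainder).** For $K$ estimators, delay $m$ and leading constant $C$, let

$$\psi_C(n,m,K)=\sup_{g^1,\ldots,g^K}\ \inf_g\ \sup_f\Big\{e(f,g,n+m)-C\min_k e(f,g^k,n)\Big\}.$$

The procedure $g$ may depend on the candidates $g^1,\ldots,g^K$ in any way. It need not select one of them, and its computation is unrestricted.

### 2.3 The Hold-Out

Freezing the candidates, weighting them exponentially and averaging over time gives the following standard bound. The method goes back to Barron [1987], Yang [2000] and Catoni [2004].

**Proposition 1.** *Let $\beta\le1/4$. For any $K$ estimators there is a procedure $g$, which trains each of them only on the first $n$ observations, such that for all $f$*

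$$e(f,g,n+m)\le5\min_k e(f,g^k,n)+\frac{8\ln K}{m+1}.$$

## 3 Cycle Models

Let $G$ be a multigraph with $N$ edges. A loop counts as a cycle of length one, and two parallel edges as a cycle of length two. We identify a *word* $\theta\in\mathbb F_2^N$ with the set of edges on which it equals one. The *cycle space* $\Theta$ consists of the words in which every vertex has even degree, with loops counted twice. It is a linear subspace, and its elements are exactly the edge-disjoint unions of cycles.

Split $[0,1)$ into $B$ equal *blocks*, and split each block into $N$ equal bins, one for each edge. A tuple of words $(\theta_1,\ldots,\theta_B)$ then defines a step function.

**Definition 2 (Cycle Models).** Let $H$ be a $b\times N$ matrix over $\mathbb F_2$. For $z=(z_1,\ldots,z_B)\in(\mathbb F_2^b)^B$, the model $\mathcal F_z$ consists of the step functions with $\theta_i\in\Theta$ and $H\theta_i=z_i$ for all $i$. Empty models are discarded.

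There are at most $2^{bB}$ such models, and each is an affine space over $\mathbb F_2$. With noise-free labels, maximising the likelihood amounts to solving a linear system. The candidates in our lower bound can then be computed by Gaussian elimination.

## 4 Risk Bounds

### 4.1 The Main Lower Bound

The last part of the theorem uses hypothesis stability, in the sense of Devroye and Wagner [1979] and Kearns and Ron [1999].

**Definition 3 (Stability).** An estimator $g$ is *$s$-stable from $n$ on* at $f$ if $P(g_{t+1}(X)\ne g_t(X))\le s$ for all $t\ge n$.

**Theorem 2 (Lower Bound).** *There are universal constants $0<c_1<c_2$ with the following property. Let $n\ge B\ge1$, $m\ge0$ and $b\ge2$ be integers, and put*

$$D=m+\beta n+n^{2/3}B^{1/3}.\tag{1}$$

*Then there exist at most $2^{bB}$ finite models $\mathcal F_k$, with union $\mathcal F$, that satisfy (a)–(c) below. Each is an $\mathbb F_2$-affine space of step functions on a common partition into at most $2(n+m)$ equal bins.*

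*(a) Let $f\in\mathcal F_k$. Let $\mathcal E$ be the set of points at which some maximiser of the likelihood over $\mathcal F_k$, based on $n$ observations, differs from $f$. Then*

$$P(X\in\mathcal E)\le c_2\,2^{-b/2}B/D.$$

*(b) For every estimator $g$ there is an $f\in\mathcal F$ with*

$$e(f,g,n+m)\ge c_1B/D.$$

*(c) If $\beta=0$, there are estimators $g^k$ that return a member of $\mathcal F_k$ agreeing with the observed labels whenever one exists, and that are $(c_2B/D^2)$-stable from $n$ on at every $f\in\mathcal F$.*

Thus each model can be learned from $n$ observations, while their union cannot be learned to comparable accuracy from $n+m$. Taking $b$ of order $\ln C$ and $B$ as large as $K$ allows gives the following. Here and below, $c_3=16(c_2/c_1)^2$.

**Corollary 3 (Optimal Remainder).** *Let $\beta\le1/4$, $C\ge5$ and $c_3C^2\le K\le e^n$. Then for all $m\ge0$*

$$\frac{c}{\ln(2C)}\cdot\frac{\ln K}{m+\beta n+n^{2/3}(\ln K)^{1/3}}\ \le\ \psi_C(n,m,K)\ \le\ \frac{8\ln K}{m+1}.\tag{2}$$

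*In particular, for fixed $C$ and $m\ge\beta n+n^{2/3}(\ln K)^{1/3}$, the optimal remainder is of order $(\ln K)/m$.*

**Example 1.** Let there be $n'$ observations in $V\ge2$ equal folds, so that $m=n'/V$ and $n=n'-m$. The condition on $m$ holds whenever

$$V\le\tfrac12\min\big\{1/\beta,\ (n'/\ln K)^{1/3}\big\}.$$

For such $V$, and for $C$ and $K$ as in the corollary, no procedure competes with the candidates at training size $n$ with a remainder of smaller order than $V(\ln K)/n'$.

**Example 2.** In Gaussian regression, $q_y$ is the $\mathcal N(y,\sigma^2)$ density and $\beta=\exp(-1/(8\sigma^2))$. The squared risk of a binary-valued candidate equals $e$. Rounding any real-valued estimator gives a binary one whose risk $e$ is at most four times the squared risk. Hence the lower bound in (2) also holds for squared risk, with adjusted constants. The term $\beta n$ is negligible once $\sigma^2\le1/(8\ln n)$.

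#### 4.1.1 Remarks

1. The leading constant enters (2) only through its logarithm. The lower bound therefore remains informative when $C$ and $K$ are powers of $n$.
2. Part (b) bounds the Bayes risk under the uniform prior on $\mathcal F$. The delay persists even for a Bayesian whose prior is exactly right.
3. The proof gives $c_1=2^{-8}$ and $c_2=2^{16}$. We have not tried to optimise these values, and the corollary says nothing about very small $K$.

### 4.2 Stable Estimators

Stability is the usual assumption under which cross-validation is analysed. It also allows a comparison with the candidates at the *full* sample size, because dropping $m$ observations changes the risk of an $s$-stable estimator by at most $ms$. The next result shows that the resulting bound for the hold-out has the optimal order.

**Corollary 4 (Optimal Remainder under Stability).** *Let $\beta=0$, $C\ge5$, $c_3C^2\le K\le e^n$ and $m\ge n^{2/3}(\ln K)^{1/3}$. Put $s=c_2(\ln K)/m^2$.*

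*(i) For any $K$ estimators, and any $f$ at which they are $s$-stable from $n$ on, the hold-out procedure satisfies*

$$e(f,g,n+m)\le5\min_k e(f,g^k,n+m)+c'\sqrt{s\ln K}.$$

*(ii) There are $K$ estimators, $s$-stable from $n$ on throughout a finite class $\mathcal F$, such that every procedure $g$ satisfies, for some $f\in\mathcal F$,*

$$e(f,g,n+m)\ge C\min_k e(f,g^k,n+m)+\frac{c}{\ln(2C)}\sqrt{s\ln K}.$$

For fixed $K$ and $m$ of order $n^{2/3}$, the stability is of order $n^{-4/3}$ and the remainder is of order $n^{-2/3}$. So even estimators that are much more stable than $1/n$ cannot always be combined at rate $1/n$, by leave-one-out cross-validation or by anything else.

## 5 Instantaneous Risk

Throughout this section the labels are noise-free.

### 5.1 Kullback-Leibler Risk

A *prediction strategy* $p$ issues probabilities for the label at $X$. After $t$ observations its KL risk is

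$$r(f,p,t)=E\big[-\ln p\big(f(X)\mid X,\text{the first }t\text{ observations}\big)\big].$$

This is the instantaneous risk of Van Erven et al. [2012] for a known design, except that we use natural logarithms and count the observations already made. With each finite model we associate the Bayesian strategy for the uniform prior, defined arbitrarily on data that the model excludes.

**Corollary 5 (KL Risk).** *Let $\beta=0$.*

*(i) For $C\ge1$ and $c_3C^2\le K\le e^n$, the bounds (2) also hold with prediction strategies and KL risk in Definition 1. The upper bound improves to $(\ln K)/(m+1)$.*

*(ii) For every $a\ge1$ and every $n$, there are at most $c'n^{2a}$ finite models, with union $\mathcal F$ and Bayesian strategies $p^k$, such that*

$$\max_{f\in\mathcal F}\ \min_k r(f,p^k,n)\le n^{-a}\qquad\text{and}\qquad\inf_p\ \max_{f\in\mathcal F}r(f,p,n)\ge c\,n^{-2/3}.$$

The number of models is polynomial, as in the cumulative risk theorem for the switch distribution. At a given sample size, however, no procedure comes within a constant factor of the oracle, even with an additive allowance of $o(n^{-2/3})$.

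### 5.2 A Single True Function

In the results so far, the unfavourable $f$ depends on $n$. This can be avoided, at the price of a logarithmic factor and of passing to a subsequence.

**Theorem 6 (Fixed Truth).** *Let $\beta=0$ and let $a\ge1$ be an integer. There are sample sizes $n_1<n_2<\cdots$ and, for each $j$, at most $n_j^{2a}$ finite models with maximum likelihood estimators $g^{j,k}$, with the following property. For every estimator $g$ there is a single $f$ such that, for all large $j$,*

$$\min_k e(f,g^{j,k},n_j)\le n_j^{-a}\qquad\text{and}\qquad e(f,g,n_j)\ge c\,n_j^{-2/3}(\ln n_j)^{-1/3}.$$

Hence no method of selection or averaging is asymptotically efficient for all polynomially growing lists of models, even pointwise in $f$.

## 6 Discussion

### 6.1 Earlier Approaches

The aggregation theory of Nemirovski [2000] and Tsybakov [2003] treats the candidates as fixed functions, and reaches estimators through sample splitting. Its lower bounds do not say whether the splitting is needed. For affine estimators in Gaussian regression it is not needed: the rate for fixed functions can be attained on the same sample [Leung and Barron, 2006, Bellec, 2018; see also Peng, 2026]. Theorem 2 shows that with low-noise binary labels, nothing similar holds for general maximum likelihood estimators.

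Blum et al. [1999] showed that the $V$-fold estimate of risk is at least as accurate as a single hold-out. Oracle inequalities for cross-validation were given by Van der Vaart et al. [2006] and Lecué and Mitchell [2012]; Arlot and Celisse [2010] survey the area. Devroye and Wagner [1979] and Kearns and Ron [1999] control the leave-one-out estimate through stability. These results concern particular procedures.

The closest impossibility result we know is that of Luo and Barber [2024]. They show that black-box tests have little power to evaluate or compare algorithms unless the available sample is many times the training size. Their bound concerns inference about risks, and uses the restriction to black-box access. Ours concerns prediction, and applies to procedures that know the estimators completely.

The ingredients of our construction are classical. The cycle counts belong to the theory of random graphs near criticality [Erdős and Rényi, 1960, Bollobás, 1984]. Cycle spaces have been studied as error-correcting codes [Decreusefond and Zémor, 1997], including their finite-length behaviour under erasures [Amraoui et al., 2009]. Resolving ambiguity by a random hash is the idea of Slepian and Wolf [1973]. What we add is the use of a few long cycles to separate the risk of a union of models from the risks of its members.

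### 6.2 Cumulative vs Instantaneous Risk

There is no conflict with the results of Van Erven et al. [2012]. Over all sample sizes together, not knowing which of $K$ models is correct costs at most $\ln K$ in KL risk. Our models concentrate much of this cost in a stretch of about $D$ observations, just after the correct model has become accurate.

Their Section 8.2 conjectures that the switch distribution attains the minimax instantaneous rate when that rate decays regularly. Our examples rely on a sharp fall in the learning curve before sample size $n$, and do not address that conjecture.

### 6.3 Future Work

**Short Delays.** For noise-free labels, fixed $C$ and fixed large $K$, the optimal remainder with $1\le m<n^{2/3}$ lies between $n^{-2/3}$ and $1/m$, up to constants. We do not know whether the exponent $2/3$ is intrinsic or only a feature of graphs.

**Fixed Noise.** Our polynomial gap over the classical lower bound requires $\beta$ to decrease polynomially. Whether such a gap exists for bounded regression functions with Gaussian noise of fixed variance is not settled here.

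## A Proofs

### A.1 Proof of Proposition 1

Let $\tilde Y=1\{q_1(Y)>q_0(Y)\}$. Then $P(\tilde Y\ne f(X)\mid X)\le\beta\le1/4$. Condition on the $K$ functions $g^k_n$, and let $a_k$ be the measure of the set where $g^k_n\ne f$. For $i=1,\ldots,m+1$ define

$$\ell_{k,i}=1\{g_n^k(X_{n+i})\ne\tilde Y_{n+i}\}-1\{f(X_{n+i})\ne\tilde Y_{n+i}\}.$$

Observation $n+m+1$ is used only in the analysis. Let $e^\eta=\sqrt3$, and let $w_{k,i}\propto\exp(-\eta\sum_{j<i}\ell_{k,j})$ be normalised over $k$. These weights do not depend on $f$. The procedure draws $i$ uniformly, draws $k$ from $w_{\cdot,i}$, and returns $g_n^k$.

By telescoping, for every $k$,

$$\sum_{i=1}^{m+1}-\ln\sum_{k'}w_{k',i}\,e^{-\eta\ell_{k',i}}\le\ln K+\eta\sum_{i=1}^{m+1}\ell_{k,i}.$$

The variable $\ell_{k,i}$ vanishes where $g_n^k=f$. Elsewhere it equals $1$ with probability at least $3/4$, and $-1$ otherwise. Hence $E\ell_{k,i}\le a_k$ and $Ee^{-\eta\ell_{k,i}}\le1-(1-\sqrt3/2)a_k$. Using $-\ln u\ge1-u$ and taking expectations, we get

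$$(1-\sqrt3/2)\,e(f,g,n+m)\le\eta\,e(f,g^k,n)+\frac{\ln K}{m+1}.$$

The stated constants follow. □

### A.2 The Block Lemma

The proofs of Theorems 2 and 6 rest on the following statement about one block.

**Lemma 7 (Block Lemma).** *Let $n,B,m,b,D$ be as in Theorem 2, suppose that $D\le n/12$, and put $N=\lceil n/B\rceil$. There are a multigraph $G$ with $N$ edges and a $b\times N$ matrix $H$ with the following property. Let an interval $I$ of length $1/B$ be divided into $N$ equal bins. Let $f$ be given by a word $\theta\in\Theta$ on $I$, and be fixed arbitrarily outside $I$. Then, with $c_1=2^{-8}$ and $c_2=2^{16}$:*

*(a) Consider the words that maximise, over $\{\theta'\in\Theta:H\theta'=H\theta\}$, the likelihood of those among the first $n$ observations that fall in $I$. The bins on which at least one of them differs from $\theta$ have expected total length at most $c_2 2^{-b/2}/D$.*

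*(b) If $\theta$ is uniform on $\Theta$, every estimator satisfies $P(X\in I,\ g_{n+m}(X)\ne f(X))\ge c_1/D$.*

*(c) The total length of the bins that lie on cycles unobserved after $n$ observations has second moment at most $c_2/D^2$.*

*Proof.* We choose $G$ and $H$ at random, bound three expectations, and then fix a good realisation.

**Step 1: the construction.** Put

$$\varepsilon=\frac Dn,\qquad\gamma=\exp\Big(-\frac{(1-\beta)n}{BN}\Big),\qquad M=\Big\lceil\frac{2N\gamma}{1-\varepsilon}\Big\rceil,$$

$$x=\frac{2N\gamma}{M},\qquad y=\frac{2N}{M}\exp\Big(-\frac{n+m}{BN}\Big).$$

We have $n\le BN\le2n$, so $\gamma\ge1/e$ and $M\ge N/2$. By (1), $\varepsilon^3N\ge1$. Since $\varepsilon\le1/12$, also $1/M\le2\varepsilon^3\le\varepsilon$. The definition of $M$ gives $(1-\varepsilon)(1-1/M)\le x\le1-\varepsilon$. Moreover $y=x\exp(-(m+\beta n)/(BN))\ge x(1-\varepsilon)$. Therefore

$$1-3\varepsilon\le y\le x\le1-\varepsilon.\tag{3}$$

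Let $G$ have $M$ vertices, and choose both endpoints of every edge independently and uniformly. Put $T=2^{b/2}\ge2$, and *mark* each edge independently with probability $\mu=\min\{1,T\varepsilon\}$. The columns of $H$ are zero for unmarked edges, and independent and uniform on $\mathbb F_2^b$ for marked edges. A cycle is called marked if it contains a marked edge.

We use three counting facts. First, writing $(M)_\ell$ for the falling factorial, the expected number of cycles of length $\ell\ge1$ is

$$\frac{(M)_\ell(N)_\ell}{2\ell}\Big(\frac2{M^2}\Big)^\ell\le\frac{(2N/M)^\ell}{2\ell}.\tag{4}$$

Second, an *ear* of a cycle $S$ is a path that joins two distinct vertices of $S$, uses no edge of $S$, and has no interior vertex on $S$. To specify an ear of length $j$, choose its two ends, its $j-1$ interior vertices and its $j$ edges. Hence the expected number of pairs consisting of a cycle of length $\ell$ and an ear of length $j$ is at most

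$$\frac{(2N/M)^\ell}{2\ell}\cdot\frac{\ell^2}{2M}\,(2N/M)^j.\tag{5}$$

Third, let $S'\ne S$ be another cycle. If it has at least two vertices in common with $S$, then each of its edges outside $S$ lies on an ear of $S$. Otherwise it is edge-disjoint from $S$.

Finally, $\ell$ given bins are all unobserved after $t$ observations with probability

$$\Big(1-\frac{\ell}{BN}\Big)^t\le\exp\Big(-\frac{t\ell}{BN}\Big).\tag{6}$$

Let $U_t$ be the number of edges that lie on cycles unobserved after $t$ observations. It is nonincreasing in $t$. Define $L=E[U_{n+m}\mid G]$ and $W=E[U_n^2\mid G]$.

**Step 2: many edges lie on unobserved cycles.** Let $\ell\le1/(3\varepsilon)$. Since $1-u\ge e^{-u}(1-u^2)$ for $0\le u\le1$, and $n+m\le2BN$,

$$\Big(1-\frac{\ell}{BN}\Big)^{n+m}\ge\exp\Big(-\frac{(n+m)\ell}{BN}\Big)\Big(1-\frac{2\ell^2}N\Big).$$

Also $(M)_\ell/M^\ell\ge1-\ell^2/N$ and $(N)_\ell/N^\ell\ge1-\ell^2/(2N)$. By (4), the expected number of cycles of length $\ell$ that are unobserved after $n+m$ observations is therefore at least

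$$\frac{y^\ell}{2\ell}\Big(1-\frac{4\ell^2}N\Big).$$

By (3), (5) and (6), the expected number of these cycles that have an unobserved ear is at most

$$\frac{y^\ell}{2\ell}\cdot\frac{\ell^2}{2M}\sum_{j\ge1}y^j\le\frac{y^\ell}{2\ell}\cdot\frac{\ell^2}{N\varepsilon}.$$

The two relative losses add up to at most $(4\varepsilon+1)/(9\varepsilon^3N)<1/6$. Furthermore $y^\ell\ge(1-3\varepsilon)^{1/(3\varepsilon)}\ge(3/4)^4>0.3$. By the third counting fact, unobserved cycles without an unobserved ear are pairwise edge-disjoint. Adding their lengths gives

$$EL\ge\sum_{\ell=1}^{\lfloor1/(3\varepsilon)\rfloor}\frac56\cdot\frac{y^\ell}2\ge\frac18\Big\lfloor\frac1{3\varepsilon}\Big\rfloor\ge\frac1{32\varepsilon}.\tag{7}$$

**Step 3: the second moment.** Fix a cycle $S$ that is unobserved after $n$ observations. Every edge counted by $U_n$ lies on $S$, on an unobserved ear of $S$, or on an unobserved cycle edge-disjoint from $S$. Also $U_n\le\sum_S|S|$, where the sum is over unobserved cycles. At $t=n$, the right-hand side of (6) is at most $\gamma^\ell$. Disjoint sets of edges have independent endpoints, so (4) and (5) give

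$$EW\le\sum_{\ell\ge1}\frac{x^\ell}2\Big(\ell+\frac{\ell^2}{2M}\sum_{j\ge1}jx^j+\sum_{j\ge1}\frac{x^j}2\Big)\le\frac1{2\varepsilon^2}+\frac1{2M\varepsilon^5}+\frac1{4\varepsilon^2}\le\frac2{\varepsilon^2}.\tag{8}$$

The last step uses $M\varepsilon^3\ge1/2$.

**Step 4: maximum likelihood with the correct hash.** For a set of edges $u$, let $\Lambda(u)$ be the likelihood ratio of $\theta+u$ to $\theta$, based on $n$ observations. By Markov's inequality and independence of the observations,

$$P(\Lambda(u)\ge1)\le E\sqrt{\Lambda(u)}=\Big(1-\frac{(1-\beta)|u|}{BN}\Big)^n\le\gamma^{|u|}.\tag{9}$$

Let $\hat\theta$ be any maximiser in (a). Suppose that $u\subseteq\theta+\hat\theta$ is a word in $\Theta$ with $Hu=0$. Then $\hat\theta+u$ is also an admissible word. The likelihood of $\hat\theta$ is almost surely positive, and it equals $\Lambda(u)$ times that of $\hat\theta+u$. Hence $\Lambda(u)\ge1$.

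Decompose $\theta+\hat\theta$ into edge-disjoint cycles. Each unmarked cycle has hash zero. Since $H(\theta+\hat\theta)=0$, the union of the marked cycles also has hash zero. The preceding observation applies to each of these sets. By (9), the expected number of edges at which some maximiser errs is thus at most

$$\Phi=\sum_{S\text{ unmarked}}|S|\gamma^{|S|}+\sum_{\mathcal S}|u_{\mathcal S}|\,\gamma^{|u_{\mathcal S}|}\,1\{Hu_{\mathcal S}=0\}.$$

The first sum is over cycles. In the second, $\mathcal S$ runs over nonempty collections of edge-disjoint marked cycles, and $u_{\mathcal S}$ is their union. Note that $\Phi$ depends on $G$, the marks and $H$, but not on $\theta$.

By (4), the first sum has expectation at most

$$\frac12\sum_{\ell\ge1}(1-\mu)^\ell=\frac{1-\mu}{2\mu}\le\frac1{2T\varepsilon}.$$

For the second sum, given $G$ and the marks, $Hu_{\mathcal S}$ is uniform. It vanishes with probability $T^{-2}$. For a fixed set of edges $S$, put $w(S)=\gamma^{|S|}P(S\text{ is a marked cycle})$. The events in these probabilities are independent for disjoint sets. The second sum therefore has expectation at most

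$$T^{-2}\Big(\sum_S|S|w(S)\Big)\prod_S\big(1+w(S)\big).$$

By (3) and (4), $\sum_S|S|w(S)\le1/(2\varepsilon)$, and

$$\sum_Sw(S)\le\sum_{\ell\ge1}\frac{x^\ell\big(1-(1-\mu)^\ell\big)}{2\ell}=\frac12\ln\Big(1+\frac{x\mu}{1-x}\Big)\le\frac12\ln(1+T).$$

So the product is at most $\sqrt{1+T}\le T$. Altogether,

$$E\Phi\le\frac1{T\varepsilon}.\tag{10}$$

**Step 5: fixing the graph.** We have $L^2\le W$. By (7), (8) and the Paley-Zygmund inequality,

$$P\Big(L\ge\frac1{64\varepsilon}\Big)\ge\frac{(EL)^2}{4EL^2}\ge2^{-13}.$$

By Markov's inequality, each of the events $\Phi>2^{15}/(T\varepsilon)$ and $W>2^{16}/\varepsilon^2$ has probability at most $2^{-15}$. Hence some realisation satisfies

$$L\ge\frac1{64\varepsilon},\qquad\Phi\le\frac{2^{15}}{T\varepsilon},\qquad W\le\frac{2^{16}}{\varepsilon^2}.$$

Fix it. Each bin has length $1/(BN)$, which lies between $1/(2n)$ and $1/n$. Since $\varepsilon n=D$, parts (a) and (c) follow.

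For (b), condition on the first $n+m$ design points. If an edge lies on an unobserved cycle $S$, the map $\theta\mapsto\theta+S$ preserves both the prior and the distribution of the responses, and it flips the label of that edge. Every estimator thus errs on that bin with probability $1/2$. Consequently

$$P\big(X\in I,\ g_{n+m}(X)\ne f(X)\big)\ge\frac L{2BN}\ge\frac1{256D}.\qquad\square$$

### A.3 Proof of Theorem 2

Suppose first that $D\le n/12$. Use the cycle models of Definition 2, with $G$ and $H$ from Lemma 7. The models are products over blocks and the likelihood factorises, so (a) follows by summing Lemma 7(a) over the blocks. For (b), draw the $B$ words independently and uniformly from $\Theta$. Apply Lemma 7(b) to each block, conditionally on the other words. The average risk is then at least $c_1B/D$, and so is the risk at some $f$.

For (c), define the estimator for $\mathcal F_z$ block by block. Among the words in $\Theta$ that agree with the labels observed in block $i$, take the lexicographically first one with hash $z_i$. If none has this hash, take the first one regardless of its hash.

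Let $f\in\mathcal F$. Two words in $\Theta$ that agree with the first $t$ observations differ only on unobserved cycles. Observation $t+1$ therefore leaves the set of agreeing words unchanged, unless it falls on such a cycle. In that case the estimate changes only on the unobserved cycles of the same block. For $t\ge n$, Lemma 7(c) now gives

$$P\big(g_{t+1}(X)\ne g_t(X)\big)\le B\,E\Big(\frac{U_t}{BN}\Big)^2\le\frac{c_2B}{D^2}.$$

It remains to treat $D>n/12$, in which case $n+m\le13D$. Use $2(n+m)$ equal bins. Let $\mathcal F$ consist of the $2^B$ step functions that vanish outside the first $B$ bins, and make each function a model of its own. Parts (a) and (c) are trivial. Each bin is unobserved with probability at least $1/2$. Under the uniform prior, every estimator thus has average risk at least $B/(8(n+m))\ge c_1B/D$. □

### A.4 Proofs of the Corollaries

*Proof of Corollary 3.* The upper bound is Proposition 1. For the lower bound take

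$$b=2\lceil\log_2(2Cc_2/c_1)\rceil,\qquad B=\lfloor(\log_2K)/b\rfloor.$$

Then $2^b\le c_3C^2\le K$. It follows that $B\ge1$ and $(\log_2K)/(2b)\le B\le\ln K\le n$. Theorem 2 supplies at most $K$ models. Take their maximum likelihood estimators as candidates, repeating some if necessary. Since $Cc_22^{-b/2}\le c_1/2$, parts (a) and (b) give

$$\psi_C(n,m,K)\ge\frac{c_1B}{2D}.$$

As $b\le c'\ln(2C)$, this implies (2). □

*Proof of Corollary 4.* Stability gives $e(f,g^k,n)\le e(f,g^k,n+m)+ms$. Both $ms$ and $(\ln K)/m$ are constant multiples of $\sqrt{s\ln K}$, so (i) follows from Proposition 1.

For (ii), choose $b$ and $B$ as above, and use the estimators of Theorem 2(c). We have $m\le D\le2m$ and $c_2B/D^2\le s$. With noise-free labels, the maximisers in the correct model are its members that agree with the data. This set shrinks as observations arrive, so the bound of Theorem 2(a) also holds at sample size $n+m$. Conclude as in Corollary 3. □

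*Proof of Corollary 5.* Let $f\in\mathcal F_k$. The posterior within $\mathcal F_k$ is uniform on an affine space, so each label is either determined or has posterior probability $1/2$. Thus $r(f,p^k,n)=(\ln2)P(X\in\mathcal E)$. Conversely, if $g$ predicts the label to which a strategy $p$ gives the larger probability, then $r(f,p,t)\ge(\ln2)\,e(f,g,t)$. Parts (a) and (b) of Theorem 2 therefore hold for KL risk with an extra factor $\ln2$.

The lower bound in (i) now follows as before. For (ii), take $m=0$, $B=1$ and $b=2\lceil\log_2(c_2n^a)\rceil$.

For the upper bound in (i), freeze the candidates after $n$ observations. On the next $m+1$ outcomes, their uniform Bayesian mixture has cumulative log loss at most $\ln K$ above that of each candidate. Its $m+1$ predictive distributions depend on only $n+m$ observations. By convexity, their average has the stated risk. □

### A.5 Proof of Theorem 6

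Define $B_1=16$, $n_j=2^{B_j}$ and $B_{j+1}=n_j^{a+2}$. Choose disjoint intervals $I_j\subset[0,1)$ of lengths $1/B_j$. On $I_j$ apply Lemma 7 with $n=n_j$, $B=B_j$, $m=0$ and $b=2aB_j$. Here $D_j=n_j^{2/3}B_j^{1/3}\le n_j/16$ and $2^b=n_j^{2a}$. Write $\Theta_j$ for the resulting cycle space.

At stage $j$ there is one model for each value of the hash. It contains the functions that are given by an arbitrary word in $\Theta_i$ on $I_i$ for $i<j$, by a word in $\Theta_j$ with that hash on $I_j$, and by zero elsewhere.

Fix an estimator $g$. We choose words $\theta_j\in\Theta_j$ recursively. Let $f_j$ be given by $\theta_1,\ldots,\theta_j$ on $I_1,\ldots,I_j$, and by zero elsewhere. By Lemma 7(b), whatever the earlier words are, we can choose $\theta_j$ so that

$$e(f_j,g,n_j)\ge c_1/D_j.$$

Under $f_j$, maximum likelihood in the correct model is right on every observed bin. Each bin in an earlier interval has length at least $1/(2n_{j-1})$. Together with Lemma 7(a), this gives, for $j\ge2$,

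$$\min_k e(f_j,g^{j,k},n_j)\le\frac{c_2n_j^{-a}}{D_j}+\exp\Big(-\frac{n_j}{2n_{j-1}}\Big)=o(n_j^{-a}).$$

Let $f$ be given by all the words $\theta_j$. It differs from $f_j$ on a set of measure at most $2n_j^{-a-2}$. Couple the $n_j$ observations and the test point under $f$ and $f_j$. The risks of any estimator under the two functions then differ by at most $2(n_j+1)n_j^{-a-2}$. This is both $o(n_j^{-a})$ and $o(1/D_j)$. Since $B_j=\log_2n_j$, both claims follow. □
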